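\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate,mathtools,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\grad}{\nabla}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sW}{\mathsf{W}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Accelerating SVRG by Learning Rates Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can a variance-reduced stochastic gradient method reach the optimal complexity if only its learning rates may be changed? For sums of convex quadratics we show that it can. We give a sequence of positive learning rates with which SVRG, using one sample per step and a fixed inner loop size, minimizes a sum of $n$ terms with condition number $\kappa$ in $O\bigl((n+\sqrt{n\kappa})\log(1/\varepsilon)\bigr)$ gradient evaluations. There is no momentum, extrapolation, averaging, or proximal step, and there are no further logarithmic factors. The bound is optimal for $\kappa\ge n$. Its leading factor compares with $n+\kappa$ for a constant learning rate and $n+\kappa^2$ for the stochastic Steffensen method. An adaptive variant attains the same bound without knowing the strong convexity parameter, so on least squares problems nothing has to be tuned. For nonquadratic sums with Lipschitz Hessians, the accelerated rate holds after an initial phase whose length does not depend on $\varepsilon$.
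\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

To minimize $f=\frac1n\sum_{i=1}^n f_i$, the stochastic variance reduced gradient method (SVRG) \cite{JZ} repeats the \emph{epoch}
\begin{equation}\label{eq:svrg}
x_{k,t+1}=x_{k,t}-\eta_{k,t}\bigl[\grad f_{i_t}(x_{k,t})-\grad f_{i_t}(x_k)+\grad f(x_k)\bigr],\qquad t=0,\dots,m-1,
\end{equation}
where $x_{k,0}=x_k$ and the $i_t$ are independent uniform samples. One of the inner iterates becomes $x_{k+1}$; for us it is always the last. For a problem with condition number $\kappa$, the known bounds on the number of gradients $\grad f_i$ needed to halve the error depend on the learning rates as follows:
\begin{alignat*}{4}
&\text{Steffensen \cite{ZLL}:}\quad &&O(n+\kappa^2),\qquad &&\text{Chebyshev, with $m=1$ \cite{Young}:}\quad &&O(n\sqrt\kappa),\\
&\text{constant \cite{JZ}:} &&O(n+\kappa), &&\text{this article:} &&O(n+\sqrt{n\kappa}).
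\end{alignat*}
When $\kappa=n^2$, for instance, the best of the earlier bounds is $n^2$ and the new one is $n^{3/2}$.

Our starting point is the stochastic Steffensen method of Zhao, Lai, and Lim \cite{ZLL}. They keep the SVRG iteration, leave out momentum because it must be tuned, and seek speed from the learning rate. Their experiments suggest that this outperforms ordinary SVRG, and they note that they could not prove it. This raises the question of how much a learning rate can achieve in \eqref{eq:svrg}. We show, with learning rates different from theirs, that on quadratics it can achieve the full acceleration usually obtained from momentum.

We prove three results.
\begin{enumerate}[\upshape (i)]
\item On every strongly convex sum of convex quadratics, in any dimension, \eqref{eq:svrg} with $m=n$ and predetermined learning rates has complexity $O\bigl((n+\sqrt{n\kappa})\log(1/\varepsilon)\bigr)$ (Corollary~\ref{cor:known}).
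\item One inner product, computed from gradients already available, suffices to retain this complexity when the strong convexity parameter is unknown (Corollary~\ref{cor:unknown}).
\item For nonquadratic sums with Lipschitz Hessians, the learning rates in (i) give the same rate in a neighborhood of the minimizer, whose radius we bound from below (Theorem~\ref{thm:local}).
\end{enumerate}
Some restriction as in (iii) is unavoidable. If all $f_i$ are equal, \eqref{eq:svrg} is gradient descent. On general smooth strongly convex functions, gradient descent with predetermined nonnegative learning rates needs $\kappa^{0.786\ldots-o(1)}\log(1/\varepsilon)$ steps \cite{LY}.

The main difficulty is noise. Acceleration requires some learning rates far above the stability threshold, and such a step can multiply the variance of earlier sampling errors by $(\kappa/n)^2$ or more. The amplified errors then raise the variance of later stochastic gradients, which later long steps amplify again. Our proof rests on two facts.
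\begin{enumerate}[\upshape (a)]
\item The first step of an epoch uses the exact gradient. If the other learning rates rise from zero and return to zero smoothly, then an error component of small curvature $\lambda$ creates noise with variance of order only $\lambda^3$, uniformly in $m$ (Lemma~\ref{lem:epoch}).
\item In a suitable ordering of Chebyshev learning rates, each long step is neutralized by the steps just before it, and also by the steps just after it, with constant exactly one (Lemma~\ref{lem:cheb}).
\end{enumerate}

\subsection*{Background}

The complexity $O\bigl((n+\sqrt{n\kappa})\log(1/\varepsilon)\bigr)$ is attained by methods that add momentum or extrapolation to variance reduction \cite{AZ,LZ}, and up to logarithms by accelerated proximal outer loops \cite{FGKS,LMH}. Point-SAGA \cite{Defazio} attains it using the proximal maps of the $f_i$. The lower bound $\Omega\bigl(\sqrt{n\kappa}\log(1/\varepsilon)\bigr)$, for $\kappa\ge n$ and small $\varepsilon$, was proved on quadratics for standard classes of incremental methods \cite{AS,LZ}, and on general sums for all randomized methods \cite{WS}. This is the sense in which our bound is optimal.

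Adaptive learning rates for SVRG are studied in \cite{LWG,TMDQ,ZLL}. In \cite{ZGYU} a matrix step size is learned from the exact gradients of the outer loop. For $\kappa\ge n$, we know of no earlier choice of scalar learning rates in \eqref{eq:svrg} that provably improves on the order $\min\{\kappa,n\sqrt\kappa\}$, even for least squares.

With exact gradients, acceleration by learning rates goes back to Young \cite{Young}. The stable orderings of Chebyshev steps are due to Lebedev and Finogenov \cite{LF}, and Agarwal, Goel, and Zhang \cite{AGZ} bounded their response to additive perturbations. Altschuler and Parrilo \cite{AP1,AP2} obtained acceleration beyond quadratics. We will flank long steps by copies of a shorter schedule, a device that appears in the work of He and Jiang \cite{HJ} on deterministic nonconvex problems. Cosine-shaped learning rates are common in practice \cite{LH}, and the test behind (ii) is in the spirit of adaptive restarts \cite{Nesterov}. What is new here is their combination in SVRG and the proof that the resulting feedback of sampling noise is stable.

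\subsection*{Conventions}

A \emph{learning rate} is any coefficient $\eta_{k,t}$ in \eqref{eq:svrg}. A \emph{segment} is a finite sequence of epochs, written from left to right in order of execution. We assume $m,n\ge2$. An epoch costs at most $n+2m$ gradients. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|z\|_A^2=z^\tp Az$ and $f^*=\min f$.

\section{Accelerated Learning Rates}\label{sec:derive}

We first choose the long steps, then place each in an epoch, and finally assemble the epochs into cycles. Until Section~\ref{sec:nonquad} the following is in force.

\begin{assumption}\label{ass}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is quadratic with Hessian $0\preceq A_i\preceq LI$, and $A\coloneqq\frac1n\sum_iA_i\succeq\mu I$ with $\mu>0$. The minimizer of $f$ is $x^*$, and $\kappa\coloneqq L/\mu$.
\end{assumption}

The matrices $A_i$ need not commute.

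\subsection{Deterministic setting}

Define angles $\theta_j\in(0,\pi)$ and numbers $\alpha_j$, for $j\ge1$, by
\begin{equation}\label{eq:alpha}
\theta_1=\frac{2\pi}{3},\qquad \theta_{2j-1}=\pi-\frac{\theta_j}{2},\qquad \theta_{2j}=\frac{\theta_j}{2},\qquad \alpha_j=\frac{1}{4\sin^2(\theta_j/2)}.
\end{equation}
This is an ordering of Lebedev--Finogenov type. Let $h(j)$ be the exponent of the largest power of two dividing $j$, and put
\[
q_j(\lambda)\coloneqq(1-\alpha_j\lambda)\exp(-\lambda/2).
\]
The exponential factor will be supplied by the stochastic steps. The first inequality in \eqref{eq:twosided} is essentially classical \cite{AGZ,LF}.

\begin{lemma}[Two-sided cancellation]\label{lem:cheb}
Let $j\ge1$ and $w=2^{h(j)}$. Then $w^2/\pi^2\le\alpha_j\le w^2$, and for all $\lambda\ge0$,
\begin{equation}\label{eq:twosided}
\Bigl|\prod_{j-w<i\le j}q_i(\lambda)\Bigr|\le1,\qquad \Bigl|\prod_{j\le i<j+w}q_i(\lambda)\Bigr|\le1.
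\end{equation}
\end{lemma}

\begin{proof}
Write $j=lw$ with $l$ odd. Then $\theta_l\in(\pi/2,\pi)$, so $\theta_j=\theta_l/w\in(\pi/(2w),\pi/w)$. This gives the bounds on $\alpha_j$, and shows that $\alpha_i<\alpha_j$ whenever $h(i)<h(j)$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $w$ bounded by one on $[0,4]$ is bounded by $(\lambda-2)^w\le\exp(w\lambda/2)$ for $\lambda\ge4$. It therefore suffices to prove \eqref{eq:twosided} without the exponential factors, for $\lambda=2-2\cos\psi\in[0,4]$. There
\[
1-\alpha_i\lambda=p_i(\psi)\coloneqq\frac{\cos\psi-\cos\theta_i}{1-\cos\theta_i}.
\]
The double angle formula gives $p_{2i-1}(\psi)p_{2i}(\psi)=p_i(2\psi)$. Hence the first product is $p_l(w\psi)$, which is bounded by one because $\cos\theta_l<0$.

Consider the second product. If $\alpha_j\lambda\le1$, all its factors lie in $[0,1]$. Otherwise put $\theta=\theta_{l+1}=\pi-\theta_l<\pi/2$, so that $\theta_j=(\pi-\theta)/w$ and $\theta_{j+w}=\theta/w$. The product equals
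\[
p_{l+1}(w\psi)\,\frac{\alpha_j\lambda-1}{\alpha_{j+w}\lambda-1}.
\]
The first factor has absolute value at most $\cot^2(\theta/2)$. Since $\alpha_j<\alpha_{j+w}$, the second is positive and at most
\[
\frac{\alpha_j}{\alpha_{j+w}}=\frac{\sin^2(\theta/(2w))}{\sin^2((\pi-\theta)/(2w))}\le\frac{\sin^2(\theta/2)}{\sin^2((\pi-\theta)/2)}=\tan^2(\theta/2).
\]
The inequality holds because doubling two angles $0<a<b<\pi/2$ multiplies $\sin a/\sin b$ by $\cos a/\cos b>1$.
\end{proof}

\subsection{Stochastic setting}

Fix a small absolute constant $\delta\in(0,1/2]$, to be determined in Theorem~\ref{thm:cycle}. For $\alpha\ge0$, let $\sE(\alpha)$ be the epoch \eqref{eq:svrg} with learning rates
\begin{equation}\label{eq:rates}
\eta_0=\alpha T,\qquad \eta_t=\frac{\delta}{L}\sin^2\frac{\pi t}{m}\quad(1\le t<m),\qquad\text{where } T\coloneqq\sum_{t=1}^{m-1}\eta_t=\frac{\delta m}{2L}.
\end{equation}
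When $\alpha=0$ the first step is simply skipped. Put
\[
r(h)\coloneqq\max\{0,\;h-2\lceil\log_2(h+2)\rceil\}.
\]
Define the \emph{stages} $\sS_j$, the segments $\sG_s$, and the \emph{cycles} $\sC_s$ by
\begin{equation}\label{eq:schedule}
\sS_j=\sG_{r(h(j))}\,\sE(\alpha_j)\,\sG_{r(h(j))},\qquad \sG_s=\sS_1\sS_2\cdots\sS_{2^s-1},\qquad \sC_s=\sE(0)\,\sG_s.
\end{equation}
Here $\sG_0$ is empty. The recursion is well founded because $\sG_s$ only involves stages with $h(j)<s$. We call the two outer factors of $\sS_j$ its \emph{guards}. They are empty unless $512$ divides $j$.

\begin{algorithm}[htbp]
\caption{One cycle of SVRG with accelerated learning rates}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} point $x$, level $s$, inner loop size $m$, smoothness constant $L$.
\FOR{each epoch $\sE(\alpha)$ of $\sC_s$, in order}
\STATE Set $\widetilde x=x$ and compute $\grad f(\widetilde x)$.
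\FOR{$t=0$ {\bfseries to} $m-1$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$ and take $\eta_t$ from \eqref{eq:rates}.
\STATE Replace $x$ by $x-\eta_t[\grad f_i(x)-\grad f_i(\widetilde x)+\grad f(\widetilde x)]$.
\ENDFOR
\ENDFOR
\STATE {\bfseries Output:} $x$.
\end{algorithmic}
\end{algorithm}

A \emph{block of level $s$} is a segment $\sS_{i2^s+1}\cdots\sS_{(i+1)2^s-1}$ with $i\ge0$. Thus $\sG_s$ is a block of level $s$, and blocks of level $0$ are empty. Every block of level $s+1$ has the form
\begin{equation}\label{eq:split}
\sB=\sB'\,\sS_j\,\sB'',\qquad h(j)=s,\qquad \sB',\sB''\text{ blocks of level }s.
\end{equation}

\begin{lemma}\label{lem:length}
The cycle $\sC_s$ has at most $2^{s+1}$ epochs.
\end{lemma}

\begin{proof}
The number $N_s$ of epochs in a block of level $s$ satisfies $N_0=0$ and $N_{s+1}=2N_s+1+2N_{r(s)}$. If $r(h)>0$, then $h\ge1$ and $2^{r(h)-h}\le(h+2)^{-2}$. Assuming $N_i<2^{i+1}$ for $i<s$, we get
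\[
2^{-s}N_s=\sum_{h<s}\bigl(2^{-h-1}+2^{-h}N_{r(h)}\bigr)<1+2\sum_{h\ge1}(h+2)^{-2}<2.\qedhere
\]
\end{proof}

\subsection{Adaptive setting}

When $\mu$ is known we repeat the cycle of level
\begin{equation}\label{eq:sstar}
s_*\coloneqq\min\{s\in\mathbb{Z}_{\ge0}:4^sT\mu\ge2^{17}\},\qquad\text{so that}\quad 2^{s_*}\le C\bigl(1+\sqrt{\kappa/m}\bigr).
\end{equation}
When it is not, Algorithm~\ref{alg:adapt} raises the level whenever the denominator of the Barzilai--Borwein quotient fails to decay geometrically.

\begin{algorithm}[htbp]
\caption{Accelerated learning rates with unknown $\mu$}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} point $x=x_0$, inner loop size $m$, smoothness constant $L$.
\FOR{$s=0,1,\dots$}
\FOR{$\ell=0,1,\dots$}
\STATE Run Algorithm~\ref{alg:cycle} at level $s$ from $x$, obtaining $x^+$.
\STATE Set $\Delta_\ell=(x^+-x)^\tp[\grad f(x^+)-\grad f(x)]$, and then $x=x^+$.
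\STATE If $\Delta_\ell>2^{-\ell}\Delta_0$, leave the loop over $\ell$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Least squares as a special case}

Let $f_i(x)=\frac12(a_i^\tp x-b_i)^2$, where the $a_i\ne0$ are the rows of a matrix $D$ of full column rank. Then $L=\max_i\|a_i\|^2$ is read off the data. As observed in \cite[Section~2.4]{ZLL}, $1/\|a_i\|^2$ is exactly the Steffensen learning rate of $f_i$. So Algorithm~\ref{alg:adapt} with $m=n$ has no parameter left to tune.

Section~\ref{sec:conv} uses only that the sampled Hessians are independent, have mean $A$, and lie between $0$ and $LI$. We may therefore draw row $i$ with probability $\pi_i=\|a_i\|^2/\|D\|_F^2$ and divide the sampled gradient difference by $n\pi_i$. This gives $L=\|D\|_F^2/n$ and $\kappa=\|D\|_F^2/\sigma_{\min}(D)^2$. The randomized Kaczmarz method \cite{SV} halves the error of a consistent system with $O(\kappa)$ row operations. Our method uses $O(n+\sqrt{n\kappa})$, whether or not the system is consistent.

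\section{Convergence Analysis}\label{sec:conv}

Multiplying every $f_i$ by $T$ and dividing every learning rate by $T$ leaves the iterates unchanged. In the three lemmas below we thus take $T=1$, so that
\[
L=\frac{\delta m}{2},\qquad \eta_0=\alpha,\qquad \eta_t=\frac2m\sin^2\frac{\pi t}{m},\qquad L\eta_t\le\delta\quad(1\le t<m).
\]
The variable $\lambda$ ranges over $[0,L]$, which may be a very long interval. Write $\lb=\min\{1,\lambda\}$, and let $\bar A$ be the same function of $A$. For $a\ge0$ define a norm by
\[
|z|_a^2\coloneqq z^\tp u(A)\bar A^az,\qquad u(\lambda)\coloneqq\max\{1,\lambda^{3/2}\}.
\]
These norms are nonincreasing in $a$. They satisfy $\|z\|_A\le|z|_1$ and $\|\bar Az\|_A\le|z|_3$.

A segment $\sW$ maps the initial error $e=x-x^*$ to $M_\sW e$, where $M_\sW$ is a random matrix. Disjoint segments have independent matrices. By the next lemma, $\E M_\sW=P_\sW(A)$ for a polynomial $P_\sW$, the product of the polynomials of the epochs in $\sW$. We measure the \emph{noise} $\Xi_\sW\coloneqq M_\sW-P_\sW(A)$ by
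\[
\cN_\sW(a,b)\coloneqq\sup_{|e|_a=1}\E|\Xi_\sW e|_b^2.
\]

\begin{lemma}[One epoch]\label{lem:epoch}
We have $P_{\sE(\alpha)}(\lambda)=(1-\alpha\lambda)Q(\lambda)$ with $0\le Q(\lambda)\le\exp(-\lambda)$. If $\delta$ is below an absolute constant, then
\[
\E|\Xi_{\sE(\alpha)}e|_0^2\le C\delta\bigl(\|\bar Ae\|_A^2+\alpha^2|e|_3^2\bigr).
\]
In particular, $\cN_{\sE(\alpha)}(3,0)\le C\delta(1+\alpha^2)$.
\end{lemma}

\begin{proof}
The errors $z_t$ of the inner iterates satisfy $z_0=e$ and
\[
z_{t+1}=(I-\eta_tA)z_t-\eta_t\zeta_t,\qquad \zeta_t\coloneqq(A_{i_t}-A)(z_t-e).
\]
The $\zeta_t$ are martingale differences and $\zeta_0=0$. Since $A_i^2\preceq LA_i$,
\[
\E\|\zeta_t\|^2\le LV_t,\qquad V_t\coloneqq\E\|z_t-e\|_A^2.
\]
Let $\Pi_{j,t}(\lambda)=\prod_{j<i<t}(1-\eta_i\lambda)\in[0,1]$. For $1\le t\le m$,
\begin{equation}\label{eq:unroll}
z_t=\Pi_{0,t}(A)(I-\alpha A)e-\sum_{0<j<t}\eta_j\Pi_{j,t}(A)\zeta_j.
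\end{equation}
This gives the mean, with $Q=\Pi_{0,m}$.

We have $\sum_{J/2\le i\le J}\eta_i\ge(J/m)^3/16$ for every integer $1\le J<m$. Indeed, $\eta_1\ge8/m^3$. For $J\ge2$, the interval $[J/2,3J/4]$ contains at least $J/8$ integers $i$, each with $\sin(\pi i/m)\ge J/(2m)$. Put $d_t=1-t/m$. Using also $\eta_i=\eta_{m-i}$ and $\lambda\eta_i\le1$ for $0<i<m$, we obtain
\begin{alignat}{2}
\Pi_{0,t}(\lambda)^2&\le C\exp(-c\lambda(t/m)^3)\qquad&&\text{if }0<t<m,\label{eq:warm}\\
\Pi_{j,t}(\lambda)^2&\le C\exp(-c\lambda d_j^3)&&\text{if }0<j<t\le m\text{ and }d_t\le d_j/2.\label{eq:cool}
\end{alignat}
For $0<t<m$ define the weights
\[
\omega_t\coloneqq L\eta_t^2d_t^{-9/2}\le\frac{C\delta}{m}\Bigl(\frac tm\Bigr)^4d_t^{-1/2},\qquad \Sigma\coloneqq\sum_t\omega_tV_t.
\]
Since $y^{-1/2}(1-y)^{-1/2}$ is integrable on $(0,1)$,
\begin{equation}\label{eq:omega}
\sum_t\omega_t\le\sum_t\omega_t(t/m)^{-9/2}\le C\delta.
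\end{equation}
By \eqref{eq:cool}, $u\,\Pi_{j,m}^2\le Cd_j^{-9/2}$. So \eqref{eq:unroll} gives $\E|\Xi_{\sE(\alpha)}e|_0^2\le C\Sigma$, and it remains to bound $\Sigma$. Again by \eqref{eq:unroll},
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_t\omega_t\|\E z_t-e\|_A^2+\sum_{0<j<m}\eta_j^2\,\E\bigl[\zeta_j^\tp F_j(A)\zeta_j\bigr],\qquad F_j(\lambda)\coloneqq\sum_{j<t<m}\omega_t\lambda\Pi_{j,t}(\lambda)^2.
\end{equation}

For the first sum, $0\le1-\Pi_{0,t}\le\lb$ and \eqref{eq:warm} give
\[
\lambda\bigl(1-\Pi_{0,t}+\alpha\lambda\Pi_{0,t}\bigr)^2\le2\lambda\lb^2+C\alpha^2u(\lambda)\lb^3(t/m)^{-9/2}.
\]
By \eqref{eq:omega}, that sum is at most $C\delta(\|\bar Ae\|_A^2+\alpha^2|e|_3^2)$.

For the second sum we split $F_j$ in two. If $d_t>d_j/2$, then $\omega_t\le C\delta d_j^{-9/2}\eta_t$, and $\sum_{t>j}\eta_t\lambda\Pi_{j,t}\le1$ by telescoping. If $d_t\le d_j/2$, then $\lambda\Pi_{j,t}^2\le Cd_j^{-3}$ by \eqref{eq:cool}, and we use \eqref{eq:omega}. Altogether $F_j\le C\delta d_j^{-9/2}$. The second sum in \eqref{eq:Sigma} is thus at most $C\delta\Sigma$, which for small $\delta$ is absorbed by the left side.
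\end{proof}

\begin{lemma}[Means of blocks]\label{lem:mean}
The following hold on $[0,L]$.
\begin{enumerate}[\upshape (i)]
\item In \eqref{eq:split}, each of $|P_\sB|$, $|P_{\sB'}P_{\sS_j}|$, and $|P_{\sS_j}P_{\sB''}|$ is at most one.
\item If $\sB$ is a block of level $s\ge1$, then
\[
|P_\sB(\lambda)|\le1-\frac{\min\{1,4^s\lambda\}}{40},\qquad |P_\sB(\lambda)|\le\frac{1}{1+4^s\lambda/6400}.
\]
\item There is an absolute constant $K\ge1$ such that, if $\sW$ is a block of level $s\ge0$ or a stage $\sS_j$ with $h(j)=s$, then
\[
\lb^{5/2}P_\sW(\lambda)^2\le\varphi_s\coloneqq K2^{-19s/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a block $\sB$, let $q_\sB$ be the product of the $q_i$ over the stages $\sS_i$ that define it, ignoring guards. In \eqref{eq:split} we have $q_\sB=q_{\sB'}q_jq_{\sB''}$, and Lemma~\ref{lem:cheb} says that $|q_{\sB'}q_j|\le1$ and $|q_jq_{\sB''}|\le1$. By induction on the level,
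\begin{equation}\label{eq:qB}
|q_\sB|\le\min\{|q_{\sB'}|,|q_{\sB''}|\}\le1,\qquad |q_\sB|\le|q_j|,\qquad |q_\sB q_j|\le1.
\end{equation}
The guards inside $\sB$ are blocks of lower level, so by induction their polynomials are bounded by one. Hence $|P_{\sS_i}|\le\exp(-\lambda/2)|q_i|$ for each stage of $\sB$. This proves (i), and also $|P_\sB|\le\exp(-\lambda/2)|q_\sB|$ for nonempty $\sB$.

For (ii), put $y=4^s\lambda$. If $\lambda>1$, the first bound follows from $|P_\sB|\le\exp(-1/2)$. If $\lambda\le1$, let $h$ be the largest integer in $[0,s-1]$ with $4^h\lambda\le1$. Choose a stage $\sS_i$ of $\sB$ with $h(i)=h$. Then $\min\{1,y\}/40\le\alpha_i\lambda\le1$. Descending by \eqref{eq:qB} to the sub-block with middle stage $\sS_i$ gives $|P_\sB|\le1-\alpha_i\lambda$, which proves the first bound. That bound implies the second when $y\le160$. When $y>160$, let $\sS_j$ be the middle stage of $\sB$. The last inequality in \eqref{eq:qB} gives $|P_\sB|\,|1-\alpha_j\lambda|\le1$, and $\alpha_j\lambda-1\ge y/40-1\ge1+y/80$.

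For (iii), note that (ii) and Lemma~\ref{lem:epoch} give
\begin{equation}\label{eq:crude}
|P_{\sG_r}|\le\frac{C}{1+4^r\lb}\quad(r\ge0),\qquad |P_{\sE(\alpha_j)}|\le1+4^{h(j)}\lb.
\end{equation}
Also $4^{h-r(h)}\le C(h+2)^4$. In a block of level $s\ge1$, retain the two guards of the middle stage and bound the remaining product by one as above. This gives
\[
|P_\sB|\le P_{\sG_{r(s-1)}}^2\le C(s+2)^8(1+4^s\lb)^{-2}.
\]
The resulting bound on $P_\sB$ also holds for $s=0$. Apply it to both guards of a stage with $h(j)=s$. Together with \eqref{eq:crude}, it gives $|P_{\sS_j}|\le C(s+2)^{32}(1+4^s\lb)^{-3}$. In both cases $\lb^{5/2}P_\sW^2\le C(s+2)^{64}2^{-5s}$, and (iii) follows.
\end{proof}

The next lemma is the heart of the proof. We track four noise gains, from the input norms $a\in\{\frac12,3\}$ to the output norms $b\in\{0,\frac52\}$. With suprema taken over all blocks $\sB$ of level $s$, let
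\begin{gather*}
X_s=\sup\cN_\sB(3,0),\qquad Y_s=\sup\max\{\cN_\sB(\tfrac12,0),\cN_\sB(3,\tfrac52)\},\qquad Z_s=\sup\cN_\sB(\tfrac12,\tfrac52),\\
\sigma_s=\sup_{h(j)=s}\cN_{\sS_j}(3,0).
\end{gather*}
A long step with $h(j)=s$ amplifies variance by about $2^{4s}$, while Lemma~\ref{lem:mean}(iii) provides damping by $2^{-19s/4}$. The gap between these exponents makes the feedback summable over all levels.

\begin{lemma}[Noise of blocks]\label{lem:noise}
For every sufficiently small $\rho>0$ there is a $\delta(\rho)>0$, depending only on $\rho$, such that for $\delta\le\delta(\rho)$ and all $s\ge0$,
\[
\max\{X_s,\sigma_s\}\le\rho\,2^{9s/2},\qquad Y_s\le40K\rho,\qquad Z_s\le4000K\rho\,\varphi_s.
\]
\end{lemma}

\begin{proof}
\emph{Composition.} Let $\sW=\sW_1\sW_2\sW_3$, and abbreviate the matrices of the three parts by $M_i=P_i+\Xi_i$. Put $\xi_1=\Xi_1e$ and $\xi_2=\Xi_2(P_1e+\xi_1)$. Then
\[
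\Xi_\sW e=P_3P_2\xi_1+P_3\xi_2+\Xi_3(P_2P_1e+P_2\xi_1+\xi_2).
\]
The $\Xi_i$ are independent and centered, so all cross terms vanish:
\begin{align}
\E|\Xi_\sW e|_b^2&=\E|P_3P_2\xi_1|_b^2+\E|\Xi_3P_2P_1e|_b^2+\E|\Xi_3P_2\xi_1|_b^2+\E|P_3\xi_2|_b^2+\E|\Xi_3\xi_2|_b^2,\label{eq:five}\\
\E|\xi_2|_0^2&\le\cN_{\sW_2}(3,0)\bigl(|P_1e|_3^2+\E|\xi_1|_{5/2}^2\bigr).\label{eq:mid}
\end{align}

\emph{Blocks.} Apply this to \eqref{eq:split} with $|e|_a=1$. Set $g_0=g_3=1$ and $g_{1/2}=g_{5/2}=\varphi_s$. By Lemma~\ref{lem:mean}(i) and (iii), each $P\in\{P_1,P_3,P_2P_1,P_3P_2\}$ satisfies
\[
|Pz|_3^2\le g_a|z|_a^2\quad(a\in\{\tfrac12,3\}),\qquad |Pz|_b^2\le g_b|z|_0^2\quad(b\in\{0,\tfrac52\}).
\]
Moreover, $|P_2z|_3^2\le\varphi_s|z|_0^2$. Bounding the terms of \eqref{eq:five} in order, with the last two taken together, yields
\begin{multline*}
\cN_\sB(a,b)\le g_b\,\cN_{\sB'}(a,0)+g_a\,\cN_{\sB''}(3,b)+\varphi_s\,\cN_{\sB'}(a,0)\,\cN_{\sB''}(3,b)\\
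+\sigma_s\bigl(g_a+\cN_{\sB'}(a,\tfrac52)\bigr)\bigl(g_b+\cN_{\sB''}(\tfrac12,b)\bigr).
\end{multline*}
The four choices of $(a,b)$ give
\begin{equation}\label{eq:rec}
\begin{aligned}
X_{s+1}&\le2X_s+\varphi_sX_s^2+\sigma_s(1+Y_s)^2,\\
Y_{s+1}&\le Y_s+\varphi_sX_s(1+Y_s)+\sigma_s(\varphi_s+Z_s)(1+Y_s),\\
Z_{s+1}&\le2\varphi_sY_s+\varphi_sY_s^2+\sigma_s(\varphi_s+Z_s)^2,
\end{aligned}
\end{equation}
with $X_0=Y_0=Z_0=0$.

\emph{Stages.} Now apply \eqref{eq:five} to $\sS_j=\sG_r\sE(\alpha_j)\sG_r$, where $h(j)=s$ and $r=r(s)$. Take $|e|_3=1$ and $b=0$, and suppose that $Y_r\le1$. By \eqref{eq:crude}, the first two terms are at most $C16^{s-r}X_r$. Since $\lb^{1/2}(1+4^s\lb)^2\le2+2\cdot16^s\lb^{5/2}$, the third term is at most
\[
Y_r\,\E|P_2\xi_1|_{1/2}^2\le2Y_r(X_r+16^sY_r).
\]
By \eqref{eq:mid} and Lemma~\ref{lem:epoch}, the last two terms add up to at most $C\delta16^s(1+Y_r)^2$. So for an absolute constant $C_1$,
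\begin{equation}\label{eq:sigma}
\sigma_s\le C_1\bigl[16^{s-r}X_r+16^s(\delta+Y_r^2)\bigr].
\end{equation}

\emph{Induction.} As $s-r(s)\to\infty$, there is an absolute $s_0$ with $C_12^{-(s-r(s))/2}\le\frac12$ for all $s\ge s_0$. Let $\rho$ be so small that $4000K\rho\le1$ and $C_1(40K\rho)^2\le\rho/4$. By \eqref{eq:rec} and \eqref{eq:sigma}, the finitely many $\sigma_s$ with $s<s_0$ tend to zero with $\delta$, uniformly in the problem and in $m$. Choose $\delta(\rho)\le\rho/(4C_1)$ so that they are all at most $\rho$.

Let $\epsilon_s=\rho2^{9s/2}\varphi_s=K\rho2^{-s/4}$. We show by induction that
\[
X_s\le\rho2^{9s/2},\qquad Y_s\le6\sum_{i<s}\epsilon_i\le40K\rho,\qquad Z_s\le4000K\rho\,\varphi_s.
\]
Assume these bounds up to level $s$. They imply $Y_s\le1$ and $Z_s\le\varphi_s$. If $s\ge s_0$, then \eqref{eq:sigma} gives
\[
\sigma_s\le C_12^{-(s-r)/2}\rho2^{9s/2}+16^s\rho/2\le\rho2^{9s/2}.
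\]
If $s<s_0$, the same bound holds by the choice of $\delta$. Now \eqref{eq:rec} gives
\[
X_{s+1}\le7\rho2^{9s/2},\qquad Y_{s+1}\le Y_s+6\epsilon_s,\qquad Z_{s+1}\le(3Y_s+4\epsilon_s)\varphi_s\le124K\rho\,\varphi_s.
\]
Since $7\le2^{9/2}$ and $\varphi_s\le27\varphi_{s+1}$, the induction closes.
\end{proof}

We state the main estimate in the original units, with $T=\delta m/(2L)$.

\begin{theorem}[Contraction of a cycle]\label{thm:cycle}
There is an absolute constant $\delta>0$ for which the following holds under Assumption~\ref{ass}, for all $m\ge2$ and $s\ge0$. Let $\chi(\lambda)=\min\{1,4^sT\lambda\}$. The output $x^+$ of Algorithm~\ref{alg:cycle} started at $x=x^*+e$ satisfies $x^+-x^*=P(A)e+\xi$, where $\E\xi=0$,
\[
\E\|\xi\|_A^2\le2^{-14}\|\chi(A)e\|_A^2,\qquad |P(\lambda)|\le\min\Bigl\{1-\frac{\chi(\lambda)}{40},\;\frac{1}{1+4^sT\lambda/6400}\Bigr\}\quad\text{on }[0,L].
\]
In particular, $\E[f(x^+)-f^*]\le f(x)-f^*$ for every $s$, and
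\[
\E[f(x^+)-f^*]\le\tfrac{1}{125}[f(x)-f^*]\qquad\text{for }s\ge s_*.
\]
\end{theorem}

\begin{proof}
Take $T=1$. The bound on $P=QP_{\sG_s}$ follows from Lemma~\ref{lem:mean}(ii) if $s\ge1$, and from $Q\le\exp(-\lambda)$ if $s=0$.

Let $\Xi=\Xi_{\sG_s}$. Split a vector as $z=z'+z''$ along the eigenvalues with $4^s\lambda<1$ and $4^s\lambda\ge1$ respectively. Since $\lb\le4^{-s}+8^s\lb^{5/2}$, Lemma~\ref{lem:noise} gives
\begin{align*}
\E|\Xi z'|_1^2&\le(4^{-s}X_s+8^sY_s)|z'|_3^2\le C\rho\,8^s\cdot16^{-s}|\chi(A)z'|_1^2,\\
\E|\Xi z''|_1^2&\le(4^{-s}Y_s+8^sZ_s)|z''|_{1/2}^2\le C\rho\,2^{-7s/4}\cdot2^s|\chi(A)z''|_1^2.
\end{align*}
Therefore $\E|\Xi z|_1^2\le C\rho|\chi(A)z|_1^2$.

Let $\xi_0=\Xi_{\sE(0)}e$, so that $\xi=P_{\sG_s}(A)\xi_0+\Xi(Q(A)e+\xi_0)$. Lemma~\ref{lem:epoch} and $\lb\le\chi$ give $\E|\xi_0|_0^2\le C\delta\|\chi(A)e\|_A^2$. From $u\lb Q^2\le\lambda$ we get $|\chi(A)Q(A)e|_1\le\|\chi(A)e\|_A$. It follows that
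\[
\E\|\xi\|_A^2\le\E|\xi|_1^2\le C(\delta+\rho)\|\chi(A)e\|_A^2.
\]
Fix $\rho$, and then $\delta\le\delta(\rho)$, so that $C(\delta+\rho)\le2^{-14}$.

Finally, $f(x)-f^*=\frac12\|e\|_A^2$, and $\E\|x^+-x^*\|_A^2\le\|e\|_A^2\max_{[\mu,L]}(P^2+2^{-14}\chi^2)$. The maximum is always at most one. By \eqref{eq:sstar}, it is at most $21^{-2}+2^{-14}<1/125$ when $s\ge s_*$.
\end{proof}

\subsection{Optimal complexity with known strong convexity}

\begin{corollary}[Acceleration by learning rates]\label{cor:known}
Let Assumption~\ref{ass} hold, let $m=n$, and let $0<\varepsilon\le\frac12$. Repeating the cycle $\sC_{s_*}$ from $x_0$ produces a point $x$ with $\E[f(x)-f^*]\le\varepsilon[f(x_0)-f^*]$ after at most
\[
C\bigl(n+\sqrt{n\kappa}\bigr)\log(1/\varepsilon)
\]
gradient evaluations.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:cycle}, $\lceil\log_{125}(1/\varepsilon)\rceil$ cycles suffice. By Lemma~\ref{lem:length} and \eqref{eq:sstar}, each costs at most $3n\cdot2^{s_*+1}\le C(n+\sqrt{n\kappa})$.
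\end{proof}

\subsection{Optimal complexity with unknown strong convexity}

\begin{corollary}[Adaptive acceleration]\label{cor:unknown}
Under the same hypotheses, consider the first cycle of Algorithm~\ref{alg:adapt} that ends at a point $x$ with $f(x)-f^*\le\varepsilon[f(x_0)-f^*]$. The expected number of gradient evaluations up to the end of that cycle is at most $C(n+\sqrt{n\kappa})\log(1/\varepsilon)$. The values of $f-f^*$ at the ends of cycles form a supermartingale, so this accuracy is retained in expectation afterwards.
\end{corollary}

\begin{proof}
The supermartingale property follows from Theorem~\ref{thm:cycle}, as the level of each cycle is chosen before it starts. Normalize $\|x_0-x^*\|_A=1$. Fix a level $s$, and let $e_\ell$ be the error at the start of its cycle number $\ell$. For the analysis, imagine that cycles of this level continue forever, and set $e_\ell=0$ if the level is never reached. Then $\Delta_\ell=\|e_{\ell+1}-e_\ell\|_A^2$. Optional stopping gives $\E\|e_0\|_A^2\le1$, and hence $\E\Delta_0\le4$. Let $U_s$ count the cycles actually run at level $s$ that start with $\|e_\ell\|_A^2>\varepsilon$.

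Suppose $s<s_*$. Then $\chi\ge4^{s-s_*}$ on $[\mu,L]$. Theorem~\ref{thm:cycle} gives $\|(I-P(A))e_\ell\|_A\ge\|\chi(A)e_\ell\|_A/40$. By Markov's inequality, the noise of the cycle has $A$-norm at most $\|\chi(A)e_\ell\|_A/80$ with conditional probability at least $\frac12$. On that event,
\[
\Delta_\ell\ge16^{s-s_*}\|e_\ell\|_A^2/6400.
\]
Put $J=1+\lceil\log_2(1+6400\cdot16^{s_*-s}\Delta_0/\varepsilon)\rceil$, which is known after the first cycle of the level. Each cycle counted by $U_s$ with $\ell\ge J$ ends the level with conditional probability at least $\frac12$. By Jensen's inequality,
\[
\E U_s\le\E J+2\le C\bigl(\log(1/\varepsilon)+s_*-s\bigr).
\]

Suppose $s\ge s_*$. Given the past at the start of the level, Theorem~\ref{thm:cycle} and Markov's inequality show that $\|e_\ell\|_A\le5^{-\ell}\|e_0\|_A$ for all $\ell$, except with probability at most $\sum_{\ell\ge1}(25/125)^\ell=\frac14$. Outside the exceptional event, $\Delta_\ell\le\frac94\,25^{-\ell}\Delta_0\le2^{-\ell}\Delta_0$ for all $\ell\ge1$, so the level never ends. Thus level $s_*+i$ is reached with probability at most $4^{-i}$, and
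\[
\E U_{s_*+i}\le\sum_{\ell\ge0}\min\{4^{-i},125^{-\ell}/\varepsilon\}\le C4^{-i}\bigl(\log(1/\varepsilon)+i\bigr).
\]
The expected cost is therefore at most $Cn\sum_s2^s\,\E U_s\le Cn2^{s_*}\log(1/\varepsilon)$.
\end{proof}

\section{Nonquadratic objectives}\label{sec:nonquad}

The same learning rates accelerate SVRG near a nondegenerate minimizer of a nonquadratic sum. Only the condition number at the minimizer enters.

\begin{theorem}[Local acceleration]\label{thm:local}
Let each $\grad^2f_i$ be $M$-Lipschitz with $M>0$, and let $\grad f(x^*)=0$. Suppose that $A_i=\grad^2f_i(x^*)$ satisfy the matrix inequalities in Assumption~\ref{ass}. Let $m=n$ and $p\in(0,1)$. There is an absolute constant $C$ with the following property. If $x_0$ is independent of the samples and
\begin{equation}\label{eq:radius}
\bigl(\E\|x_0-x^*\|^2\bigr)^{1/2}\le\frac{pL}{M}\exp\bigl(-C[\log n+\log^2(2\kappa)]\bigr),
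\end{equation}
and the cycle $\sC_{s_*}$ is repeated from $x_0$, then with probability at least $1-p$, for every $\ell\ge0$, all iterates of cycle number $\ell$ lie within $2^{-\ell}L/M$ of $x^*$.
\end{theorem}

\begin{proof}
Rescale $x$ and $f$ so that $L=M=1$. Let $s=s_*\le C\log(2\kappa)$. We write $H$ for a quantity of the form $\exp(C[\log n+\log^2(2\kappa)])$, which we enlarge finitely many times.

First consider the quadratic model with Hessians $A_i$. We claim that adding a vector $w$ to any iterate changes each later iterate of the same cycle by at most $H\|w\|$ in root mean square. In the notation of Lemma~\ref{lem:epoch}, the first step of an epoch has norm at most $1+4^sn$. Each other step has $\eta_t\le\frac12$, so conditionally on the past,
\[
\E\|z_{t+1}\|^2\le\|z_t\|^2-\eta_t\|z_t\|_A^2+2\eta_t^2\bigl(\|z_t\|_A^2+\|e\|_A^2\bigr)\le\|z_t\|^2+\|e\|^2.
\]
This handles the incomplete epochs at either end.

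For complete epochs we use the norm $|\cdot|_0$ formed from $TA$, which is within a factor $n$ of the Euclidean norm. By Lemmas~\ref{lem:epoch}--\ref{lem:noise}, a block multiplies $\E|\cdot|_0^2$ by at most $2$, and a single epoch multiplies it by at most $C16^s$. By \eqref{eq:schedule} and \eqref{eq:split}, a nonempty block consists of one epoch and four blocks of lower level. So any run of consecutive epochs in a cycle splits into at most $C(s+1)$ blocks and single epochs. Its total gain is at most $2^{C(s+1)^2}$, which proves the claim.

Let $0<R\le1$ and $R_\ell=2^{-\ell}R$. Suppose the current iterate and the starting point of its epoch lie within $R_\ell$ of $x^*$. By Taylor's theorem, the search direction in \eqref{eq:svrg} then differs from that of the quadratic model by a remainder of norm at most $\frac32R_\ell^2$. Define a modified process by dropping all remainders from the first time an iterate of some cycle $\ell$ leaves the ball of radius $R_\ell$. The two processes agree up to and including that time, so it suffices to bound the exit probability of the modified one.

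Let $D_\ell$ be the root mean square of $\|x-x^*\|_A$ at the start of cycle $\ell$ of the modified process. Each remainder is independent of the samples drawn after its step. By superposition, the claim, Minkowski's inequality, and Theorem~\ref{thm:cycle}, we may enlarge $H$ so that
\[
D_{\ell+1}\le\tfrac14D_\ell+HR_\ell^2,
\]
and so that cycle $\ell$ has at most $H$ iterates, each with root mean square error at most $H(D_\ell+R_\ell^2)$. If $D_0\le R^2$, induction gives $D_\ell\le(1+4\ell H)R_\ell^2$. By Markov's inequality, the probability of any exit is at most
\[
\sum_{\ell\ge0}H^3(2+4\ell H)^2R_\ell^2\le CH^5R^2.
\]
Take $R^2=p/(CH^5)$. Then \eqref{eq:radius}, with a large enough constant, ensures that $D_0\le R^2$.
\end{proof}

Suppose in addition that the $f_i$ are convex and $L$-smooth and that $f$ is $\mu$-strongly convex, as in $l^2$-regularized logistic regression. From a point at distance $R_0$ from $x^*$, ordinary SVRG \cite[Theorem~1]{JZ} achieves \eqref{eq:radius} with
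\[
O\Bigl((n+\kappa)\bigl[\log n+\log^2(2\kappa)+\log\bigl(1+MR_0/(pL)\bigr)\bigr]\Bigr)
\]
gradients. With probability at least $1-p$, a further $O\bigl((n+\sqrt{n\kappa})\log(1/\varepsilon)\bigr)$ gradients then bring the error below $\varepsilon L/M$.

\section{Conclusion}

On quadratic finite sums, the gap between SVRG and optimal methods can be closed by changing only the learning rates. The method stores the same vectors as SVRG and has the same cost per step, and it need not know the strong convexity parameter. On sums with Lipschitz Hessians, the same schedule gives the accelerated rate locally.

These are results about the order of complexity. The value of $\delta$ produced by the proof is far too small to recommend in practice, and we report no experiments. We also assume that $L$ is known. It remains open whether Steffensen-type estimates can replace $L$ for general components, and whether the guards in \eqref{eq:schedule} can be removed.

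\end{document}
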